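# Sharp Margin Thresholds for the Training Error of ECOC Column Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the selection of columns of an error-correcting output code (ECOC) with $l$ classes and $n$ training instances. The promise is that at most $K$ of the $M\ge 2K$ candidate columns classify all instances with margin $D$. We assume that $M,n,l$ are polynomially bounded in $K$, that $n/K\to\infty$ and $n/l\to\infty$, and that NP $\not\subseteq$ BPP. Put $v=K(1-K/M)$. For $A\to\infty$ with $A\le\ln(n/K)$, we prove that the margin needed to reach error rate $e^{-A}$ in polynomial time is asymptotically $\sqrt{v/2}\,(\sqrt A+\sqrt{A+\ln l})$. The value $A=\ln(n/K)$ gives the threshold for zero error. If $l\to\infty$, the best accuracy that can be guaranteed jumps from nearly 0 to nearly 1 at margin $\sqrt{(v/2)\ln l}$. For fixed $l$ and $D=t\sqrt v$, it equals an explicit minimum of Gaussian probabilities whenever that minimum is at least $1/2$.

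**Keywords**

ECOC, Multiclass Classification, Ensemble Pruning, Margin, Hardness of Approximation

## 1. INTRODUCTION

Many recognition tasks have a large number $l$ of classes, while the best understood learning algorithms separate only two. The ECOC approach [1, 2] bridges this gap. Each class receives a row of a binary matrix. Each column splits the classes into two groups, and a binary classifier is trained for that split. An object is assigned to the class whose row is nearest, in Hamming distance, to the vector of classifier outputs.

The quality of the method depends on the matrix. Crammer and Singer [3] proved that designing an optimal matrix for given classifiers is NP-hard. Danoyan [4] considered the column selection (CS) problem, in which columns and their classifiers are chosen from a given list, and proved that minimizing the training error is NP-complete. For the related pruning of binary ensembles, see [5].

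These results do not use the purpose of the code, which is to correct errors. In the positive instances of [4], one more wrong bit can spoil the classification. A good code has a *margin*: it would survive further errors. It is natural to ask whether such a code is easier to find, and how much margin is needed.

The closest quantitative results concern two classes. Grønlund, Larsen and Mathiasen [6] showed that a weighted vote on $n$ instances can be reduced to $K$ terms with a loss of order $\sqrt{\ln(n/K)/K}$ in normalized margin. Their matching lower bound uses data for which no better short vote exists, and the constants are not determined. Charikar, Newman and Nikolov [7] proved that, for $O(M)$ sets on $M$ points, it is NP-hard to distinguish discrepancy zero from $\Omega(\sqrt M)$. For halfspaces with a Euclidean margin and adversarial noise, see [8].

The goal of this paper is to find the tradeoff between margin and training error for polynomial-time multiclass column selection, including the leading constants. Suppose that at most $K$ of $M\ge2K$ candidates classify all $n$ instances with margin $D$, and put

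$$v=K\Big(1-\frac KM\Big),\qquad \tau(A)=\sqrt{\frac v2}\,\Big(\sqrt A+\sqrt{A+\ln l}\Big).$$

Let $M,n,l$ be polynomially bounded in $K$, with $n/K\to\infty$ and $n/l\to\infty$. For every fixed $\varepsilon>0$, each target below can be reached in randomized polynomial time if $D$ is at least $1+\varepsilon$ times its threshold. It cannot be reached if $D$ is at most $1-\varepsilon$ times the threshold, unless NP $\subseteq$ BPP (Theorems 1 and 2).

| Target | Threshold |
|---|---|
| Any fixed accuracy in $(0,1)$, when $l\to\infty$ | $\tau(0)$ |
| Error rate $e^{-A}$, when $A\to\infty$ and $A\le\ln(n/K)$ | $\tau(A)$ |
| No errors | $\tau(\ln(n/K))$ |

The first line is an all-or-nothing law. Slightly above $\tau(0)$, almost all instances can be classified correctly. Slightly below it, even one percent is out of reach, although a perfect selection exists.

For fixed $l$ and $D=t\sqrt v$, we identify the optimal accuracy as a Gaussian quantity $P_l(t)$, provided $P_l(t)\ge1/2$ (Theorems 1 and 3). Otherwise we only locate it between $P_l(t)$ and $1/2$. The range $n=O(K)$ is not treated.

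## 2. COLUMN SELECTION WITH MARGIN

We use the model of [4]. Let $E=\{0,1\}$. The input consists of the following.

I. A list of $M$ candidate columns, forming a matrix with rows $c^1,\dots,c^l\in E^M$.

II. For each of the $n$ training instances $x$, its class $y(x)$ and the vector $\gamma^x\in E^M$ of classifier outputs. Every class has an instance.

A column may occur several times with different classifiers. This is unavoidable for fixed $l$. The remark after Theorem 2 removes repetitions when $l$ is large.

Put $e^x_j=1$ if $\gamma^x_j=c^{y(x)}_j$, and $e^x_j=-1$ otherwise. A *selection* is a vector $z\in E^M$. For every *rival* class $k\ne y(x)$, define

$$\Delta_{xk}(z)=\|z\wedge(\gamma^x\oplus c^k)\|-\|z\wedge(\gamma^x\oplus c^{y(x)})\|=\sum_{j:\ c^k_j\ne c^{y(x)}_j}e^x_jz_j,\tag{1}$$

where $\|\cdot\|$ is the Hamming weight. The last expression also makes sense for real $z$.

The instance $x$ is classified correctly if all $\Delta_{xk}(z)$ are positive, so ties count as errors, as in [4]. Let $R(z)$ be the number of correctly classified instances. A selection has *margin* $D$ if $\Delta_{xk}(z)\ge D$ for all $x$ and all rivals $k$. It then tolerates any set of fewer than $D/2$ additional wrong bits on each instance.

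We write CS$(K,D)$ for the problem of maximizing $R(z)$ under the promise that some selection of at most $K$ columns has margin $D$. A selection is *admissible* if it has at most $K$ columns and keeps the rows distinct. Our algorithms return admissible selections, while our lower bounds hold for arbitrary ones.

Throughout, $K\to\infty$. The parameters $M,n,l,D,A$ are functions of $K$, polynomially bounded and computable in time polynomial in $K$. We always assume

$$M\ge2K,\qquad l\ge2,\qquad n/K\to\infty,\qquad n/l\to\infty,$$

and we write $L=\ln l$. A task is *hard* if a randomized polynomial-time algorithm performing it with probability $2/3$, on all instances of CS$(K,D)$ with these parameters, would imply NP $\subseteq$ BPP.

Finally, let $\mu$ be a probability distribution on the nonempty subsets $T$ of $\{2,\dots,l\}$. Let $G_T$ be independent centered Gaussian variables with variances $\mu_T$. For $t>0$, put

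$$P_l(t)=\min_\mu\ \Pr\Big[\sum_{T\ni k}G_T<t\ \text{ for all }k=2,\dots,l\Big].\tag{2}$$

The probability is continuous in $(\mu,t)$, so the minimum is attained. If $\Phi$ is the standard normal distribution function, then $P_2(t)=\Phi(t)$. By the union bound, $P_l(t)\ge1/2$ whenever $t\ge\sqrt{2\ln(l-1)}$.

## 3. ALGORITHMS FOR THE CS PROBLEM

We round a fractional selection. Independent rounding [9] suffices when some errors are allowed. For zero error we use a walk in the cube, following Lovett and Meka [10] in the deterministic form of Levy, Ramadas and Rothvoss [11]. The next lemma adapts their method so that the leading constant is preserved.

For $w\in[0,1]^M$, write $V(w)=\sum_jw_j(1-w_j)$.

**Lemma 1.** *For every $\varepsilon>0$ there is a constant $C$ with the following property. Let $v\ge1$, $V(w)\le v$, $a_i\in[-1,1]^M$ and $1\le\lambda_i\le M$, with $\sum_ie^{-\lambda_i^2/2}\le4v$. Then one can find, in deterministic polynomial time, a vector $z\in E^M$ such that $\sum_jz_j\le\sum_jw_j$ and*

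$$\langle a_i,z-w\rangle\le\big((1+\varepsilon)\lambda_i+C\big)\sqrt v\qquad\text{for all }i.$$

**Proof.** Fix a small $\rho\in(0,1/4)$. Assuming $v\ge\rho^{-2}$, we describe a phase that moves from $w^0=w$ to a point with $V\le\rho v$. At the current point $w$, put

$$Y_i=\frac{\langle a_i,w-w^0\rangle}{\sqrt v},\qquad t=\frac{V(w^0)-V(w)}v,\qquad p_i=\exp\Big(\lambda_iY_i-\frac{(1+5\rho)\lambda_i^2t}2-\frac{\lambda_i^2}2\Big).$$

We maintain $\sum_ip_i\le4v$. Call $i$ *heavy* if $p_i\ge\rho^{-2}$.

While $V(w)>\rho v$, the number $r$ of fractional coordinates exceeds $4\rho v$. There are at most $4\rho^2v<\rho r$ heavy indices. Consider the vectors supported on the fractional coordinates and orthogonal to the all-one vector, to $w$, to $\sum_ip_i\lambda_ia_i$ and to all heavy $a_i$. They form a subspace of dimension at least $(1-\rho)r-3\ge(1-2\rho)r$.

On the fractional coordinates, the quadratic form $\sum_ip_i\lambda_i^2\langle a_i,\psi\rangle^2$ has trace at most $r\sum_ip_i\lambda_i^2$. Hence any orthonormal basis of the subspace contains a vector $\psi$ with

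$$\sum_ip_i\lambda_i^2\langle a_i,\psi\rangle^2\le(1+4\rho)\sum_ip_i\lambda_i^2.\tag{3}$$

Replace $w$ by $w+h\psi$. This preserves $\sum_j w_j$ and decreases $V$ by $h^2$. With $\beta_i=\lambda_ih/\sqrt v$ and small $h$, the weight $p_i$ is multiplied by

$$1+\beta_i\langle a_i,\psi\rangle+\frac{\beta_i^2}2\big(\langle a_i,\psi\rangle^2-1-5\rho\big)+O(\beta_i^3M^{3/2}).$$

Take $h=c\rho M^{-3/2}/\max_i\lambda_i$ for a small absolute constant $c$, shortening the step if a coordinate reaches 0 or 1. The linear terms cancel in the sum of the weights, so by (3) this sum does not increase. The phase takes at most $M/h^2+M$ steps.

Heavy weights do not increase, and no weight more than doubles in a step. Thus $p_i\le2\rho^{-2}$ throughout. Since $t\le1$ and $\lambda_i\ge1$, this gives

$$Y_i\le(1+3\rho)\lambda_i+\ln(2\rho^{-2}).$$

Run phases $s=0,1,\dots$ with $\rho^sv$ in place of $v$ and $(\lambda_i^2+2s\ln(1/\rho))^{1/2}$ in place of $\lambda_i$, as long as $\rho^sv\ge\rho^{-2}$. The condition on the initial weights holds in every phase. Summing over the phases, $\langle a_i,w\rangle$ increases by at most

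$$\Big(\frac{1+3\rho}{1-\sqrt\rho}\,\lambda_i+O_\rho(1)\Big)\sqrt v.$$

At the end $V(w)<\rho^{-2}$, so rounding to the nearest vertex moves $w$ by at most $2\rho^{-2}$ in the $\ell_1$ norm. Deleting $O_\rho(1)$ ones restores the bound on the coordinate sum. It remains to choose $\rho$ small enough. Arithmetic with polynomially many bits suffices, since its errors are absorbed by the slack in these estimates. ∎

**Theorem 1.** *Fix $\varepsilon>0$. For CS$(K,D)$ with $K$ large, one can find in polynomial time an admissible selection with the following property.*

*a. If $0\le A\le\ln(n/K)$, $A+L\to\infty$ and $D\ge(1+\varepsilon)\tau(A)$, it makes $o(e^{-A}n)$ errors.*

*b. If $D\ge(1+\varepsilon)\tau(\ln(n/K))$, it makes no errors.*

*c. If $l$ and $t>0$ are fixed and $D\ge t\sqrt v$, it has $R(z)\ge(P_l(t)-\varepsilon)n$.*

*The algorithm for b is deterministic. The others succeed with probability at least $2/3$.*

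**Proof.** By linear programming, find $w\in[0,1]^M$ with $\sum_jw_j\le K$ and all $\Delta_{xk}(w)\ge D$. Concavity and $K\le M/2$ give $V(w)\le v$.

Let $a_{xk}\in\{\pm1\}^M$ equal $+1$ exactly where $\gamma^x$ agrees with $c^k$. By (1),

$$2\Delta_{xk}(z)=2\Delta_{xk}(w)-\langle-a_{x,y(x)},z-w\rangle-\langle a_{xk},z-w\rangle.\tag{4}$$

There are only $n$ inner products of the first kind, against $n(l-1)$ of the second. We bound them separately.

For b, put $A=\ln(n/K)$. Apply Lemma 1 with $\varepsilon/2$, taking $\lambda=\sqrt{2A}$ for the vectors $-a_{x,y(x)}$ and $\lambda=\sqrt{2(A+L)}$ for the rival vectors $a_{xk}$. The sum of the exponentials is at most $2K\le4v$. The two inner products in (4) total at most $(2+\varepsilon)\tau(A)+2C\sqrt v<2D$. So there are no errors, which also forces the rows to be distinct.

For a and c, first multiply $w$ by $1-K^{-1/3}$. Then select each column $j$ independently with probability $w_j$. By Chebyshev's inequality, at most $K$ columns are selected with probability $1-o(1)$. By (1), the columns separating any two classes have total weight at least $D/2$. Two rows therefore coincide with probability at most $e^{-D/2}$, and $l^2e^{-D/2}\to0$. Hence $z$ is admissible with probability $1-o(1)$.

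For a sign vector $a$ and $s=O(\ln K)$, Bernstein's inequality gives

$$\Pr\big[\langle a,z-w\rangle\ge\sqrt{2vs}\big]\le e^{-s+o(1)}.$$

Put $\omega=\sqrt{A+L}$. Use $s=A+\omega$ for the first inner product in (4), and $s=A+L+\omega$ for the second. The two bounds total $(2+o(1))\tau(A)$. Each instance is thus misclassified with probability $O(e^{-A-\omega})$, and Markov's inequality proves a.

For c, fix $x$ and group the columns by the set $T$ of rivals that they separate from $y(x)$. Then $\Delta_{xk}(z)-\Delta_{xk}(w)=\sum_{T\ni k}\zeta_T$. The $\zeta_T$ are independent centered sums of independent bounded terms, and their variances total at most $v$. Along any subsequence on which the variances of $\zeta_T/\sqrt v$ converge, these variables converge to independent Gaussians of total variance at most 1. Scaling all variances down can only increase the probability in (2). So $x$ is classified correctly with probability at least $P_l(t)-o(1)$, uniformly over instances. The best admissible outcome of $O(1/\varepsilon)$ trials proves c. ∎

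Since $V(w)\le M/4$ for every $w$, when $K=M/2$ the length restriction may be dropped from both the promise and the output.

## 4. CONSTRUCTION OF HARD INSTANCES

We start from the following known problem.

**Label Cover Problem** [12, 13]. A bipartite graph is given, with a map $\pi_{ab}:\Sigma\to\Sigma$ for each edge $(a,b)$. A labeling of the vertices by elements of $\Sigma$ satisfies $(a,b)$ if $\pi_{ab}$ sends the label of $a$ to the label of $b$. For every $\eta'>0$ there is a finite $\Sigma$ for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than an $\eta'$ fraction of the edges.

We turn it into a linear system that either has a Boolean solution or has only highly fractional approximate solutions. Reading a point of a polytope as a random labeling is a standard device in the hardness of quadratic programming [14]. The *residual* of an equation is the difference of its two sides.

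**Lemma 2.** *Fix a rational $p\in(0,1/2]$ and $\eta>0$. There is $\kappa>0$ such that, for homogeneous linear systems with coefficients $0,\pm1$ in variables $u_0,\dots,u_{Q-1}$, it is NP-hard to distinguish the following cases.*

*YES: there is a Boolean solution with $u_0=1$ and at most $(1+\eta)pQ$ ones.*

*NO: every $u\in[0,1]^Q$ whose residuals are at most $\kappa u_0$ in absolute value satisfies*

$$\sum_qu_q(1-u_q)\ge(1-\eta)\,p(1-p)\,Qu_0^2.$$

**Proof.** Write $p=p_1/p_2$ and take a Label Cover instance with small $\eta'$. Introduce $u_0$ and a variable $\nu_{a\sigma}$ for every vertex $a$ and label $\sigma$. For every edge $(a,b)$ and every map $\varphi:\Sigma\to\{1,\dots,p_2\}$, introduce a *main* variable $u_{ab\varphi}$. Impose the following equations, for all vertices, edges, labels $\sigma'$ and maps $\varphi$:

$$\sum_\sigma\nu_{a\sigma}=u_0,\qquad\sum_{\sigma:\ \pi_{ab}(\sigma)=\sigma'}\nu_{a\sigma}=\nu_{b\sigma'},\qquad u_{ab\varphi}=\sum_{\sigma:\ \varphi(\sigma)\le p_1}\nu_{b\sigma}.$$

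Duplicate all main variables and their equations equally often, until the other variables form at most an $\eta'$ fraction.

A satisfying labeling gives a Boolean solution with $u_0=1$ in which exactly a $p$ fraction of the main variables equal 1. This gives the YES case if $\eta'\le\eta p$.

For the NO case, assume $u_0>0$ and let a hat denote division by $u_0$. The hatted variables lie in $[0,1+2\kappa]$ and satisfy the equations within $\kappa$. Label each vertex $a$ independently, with probabilities proportional to $\hat\nu_{a\sigma}$. The edge $(a,b)$ is satisfied with probability $\sum_\sigma\hat\nu_{b\sigma}^2+O(\kappa)$, where the constant depends on $\Sigma$. Hence the average of $\sum_\sigma\hat\nu_{b\sigma}^2$ over the edges is at most $\eta'+O(\kappa)$.

For uniformly random $\varphi$,

$$\mathbb E\,\hat u_{ab\varphi}=p+O(\kappa),\qquad\mathbb E\,\hat u_{ab\varphi}^2=p^2+p(1-p)\sum_\sigma\hat\nu_{b\sigma}^2+O(\kappa).$$

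So the average of $\hat u(1-\hat u)$ over the main variables is at least $(1-\eta')p(1-p)-O(\kappa)$. Finally, $u_q(1-u_q)\ge u_0^2\,\hat u_q(1-\hat u_q)$, and the other variables contribute nonnegative terms. Choose $\eta'$ and then $\kappa$ small enough. ∎

Next we convert a linear system into random classifier outputs. Let $B$ be a large even integer, and let the system have at most $B^{0.001}$ variables and equations. Give every variable a *cell* of $B$ columns. Designate one cell as the *signal cell*, and fix an even $d$ with $B^{0.49}\le d\le B^{0.51}$. List every equation $J=\lceil B^{0.001}\rceil$ times, and put $b=\lceil B^{0.6}\rceil$.

Order the columns of each cell independently and uniformly at random, and split them into consecutive pairs. Call this choice the *arrangement*. Define a sign vector $e$ as follows.

1. The first $d/2$ pairs of the signal cell receive $(+1,+1)$. These are the *signal columns*.
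2. Each listed equation $r$ has an independent random sign $\xi_r$. For each variable occurring in it with coefficient $\alpha=\pm1$, a separate group of $b$ pairs in that variable's cell receives $(\alpha\xi_r,\alpha\xi_r)$.
3. Every remaining pair is *free* and receives $(\xi,-\xi)$, with its own independent random sign $\xi$.

At most $B^{0.61}$ pairs in a cell are not free.

Fix a selection $z$. Its *density* $u_q$ is the fraction of cell $q$ that it selects. Let $u$ be its density in the signal cell, and let $f$ be the number of selected signal columns. Conditional on the arrangement,

$$\langle e,z\rangle=f+\text{a linear combination of independent random signs}.\tag{5}$$

A pair is *mixed* if exactly one of its columns is selected. Each mixed free pair contributes a coefficient $\pm1$ to (5).

If $z$ selects whole cells according to a Boolean solution with $u=1$, then $\langle e,z\rangle=d$ always. The next lemma describes all selections. Call $z$ *regular* if $u>B^{-0.1}$ and all residuals at its densities are at most $\kappa u$ in absolute value.

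**Lemma 3.** *Fix $\kappa>0$. For every $z$, the following holds with probability $1-O(B^{-0.01})$ over the arrangement, uniformly in $z$.*

*a. If $z$ is not regular, then either $f=0$ or, for some $N\ge J$, at least $N$ coefficients in (5) have absolute value at least $B^{0.01}f/\sqrt N$.*

*b. If $z$ is regular, then $f\le(1+B^{-0.1})ud$, and every cell $q$ has at least $Bu_q(1-u_q)-B^{0.7}$ mixed free pairs.*

**Proof.** If $u=0$, then $f=0$. Suppose $0<u\le B^{-0.1}$. By Markov's inequality, $f\le B^{0.01}ud$ except with probability $B^{-0.01}$. A selected column of the signal cell fails to lie in a mixed free pair with probability at most $u+2B^{-0.39}$. So, again by Markov's inequality, that cell has $N\ge uB/2$ mixed free pairs except with probability $O(B^{-0.1})$. On these events, $f\ge1$ implies $N\ge B^{0.48}/2\ge J$. Moreover,

$$f/\sqrt N\le B^{0.02}\sqrt{2u}\le B^{-0.01}.$$

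This proves a in this case.

Now let $u>B^{-0.1}$. The hypergeometric variable $f$ has mean $ud\ge B^{0.39}$ and variance at most $ud$. By Chebyshev's inequality, $f\le(1+B^{-0.1})ud$ except with probability $B^{-0.19}$.

Similarly, except with total probability $O(B^{-0.09})$, each of the $O(B^{0.003})$ groups in step 2 contains $2bu_q\pm B^{0.35}$ selected columns, where $q$ is its cell. If some residual exceeds $\kappa u$ in absolute value, then the $J$ copies of that equation have coefficients of absolute value at least

$$2b\kappa u-B^{0.351}\ge\kappa uB^{0.6}\ge B^{0.01}f.$$

This completes a.

The expected number of mixed pairs in cell $q$ is $B^2u_q(1-u_q)/(B-1)$. A transposition changes this number by at most 2. By Azuma's inequality for random permutations, a deviation of $B^{0.6}$ has probability $\exp(-\Omega(B^{0.2}))$. Discarding the pairs that are not free proves b. ∎

We now describe the part common to both reductions. Fix a small $\eta>0$ and an even integer $h\ge2/\eta$. Given an instance of SAT, form the systems of Lemma 2 for $p=1/h,2/h,\dots,1/2$, with a common $\kappa$. Let $K$ be the $10^4$-th power of their total size, and keep the system with $p=\lceil hK/M\rceil/h$. By further duplication we may assume $\eta pQ\ge2$.

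Take $m=O(\ln^2K)$ disjoint copies of this system, called *blocks*. Let $B$ be the largest even integer with

$$(1+2\eta)\,pmQB\le K.$$

Even with $m+1$ additional cells, there are at most $K/p\le\min(M,hK)$ columns. In the YES case, the *intended selection* consists of the cells with value 1 in every block and all additional cells. It has at most $K$ columns.

We have $pmQB\ge(1-3\eta)K$ and $1-p\ge(1-\eta)(1-K/M)$. In the NO case, suppose that a block has densities with $u_0\ge B^{-0.1}/2$ and residuals at most $\kappa u_0$ in absolute value. Lemma 2 then gives

$$\sum_q\big(Bu_q(1-u_q)-B^{0.7}\big)\ge(1-6\eta)\,u_0^2\,\frac vm.\tag{6}$$

Class 1 has the zero row. Every other row is constant on each block and each additional cell, and class $k$ *sees* the columns on which its row is 1. The sets of blocks seen by the classes $2,\dots,l$ will be distinct and nonempty. Each such class has one instance, with $\gamma^x=c^k$. The intended selection classifies these instances with margin at least $B\ge K^{0.99}$, which is more than we need.

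Class 1 has $n-l+1$ instances, whose vectors $e^x$ are drawn independently as above. To reach exactly $M$ columns, add columns seen by all rivals whose classifiers err on every instance of class 1. Selecting them never helps class 1, so we may disregard them.

Suppose that, in the NO case, every fixed selection misclassifies a random instance of class 1 with probability at least $\pi$, where $\pi n/K\to\infty$. By Chernoff's bound and a union bound over at most $2^{hK}$ selections, with probability $1-o(1)$ we have

$$n-R(z)\ge(1-o(1))\,\pi n\qquad\text{for all }z.\tag{7}$$

An algorithm that does better on the promise instances would then decide SAT with bounded error: run it and count its errors. It remains to choose the rows, check the YES margin and estimate $\pi$.

## 5. HARDNESS OF THE CS PROBLEM

A selection may give very different weights to different blocks. The next lemma supplies rows that defeat all weightings at once.

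A *normalized sign sum* is a variable $G=\sum_ja_j\xi_j$ with independent random signs $\xi_j$ and $\sum_ja_j^2=1$. It is symmetric, with $\mathbb EG^2=1$ and $\mathbb EG^4\le3$. The Paley–Zygmund inequality gives $\Pr[G\le-1/2]\ge3/32$.

Assume that either $A=0$ and $l\to\infty$, or $A\to\infty$. Put $H=A+L$, $m=\lceil H^2\rceil$ and

$$\delta=\begin{cases}\frac12\big(1+\sqrt{A/H}\big)&\text{if }L\ge\eta H,\\[2pt] 1&\text{otherwise,}\end{cases}\qquad\theta=\frac{1-2\eta}{\delta}\sqrt{\frac2m}\,\Big(\delta\sqrt A+\sqrt{\delta(1-\delta)L}\Big).$$

In the first case $\delta(1-\delta)=L/(4H)\ge\eta/4$, and the last bracket equals $(\sqrt A+\sqrt H)/2$. In the second case it equals $\sqrt A\ge(1-\eta)\sqrt H$. Thus $\theta=\Theta(H^{-1/2})$ and

$$\delta\theta\sqrt{vm}\ge(1-3\eta)\,\tau(A).\tag{8}$$

**Lemma 4.** *For a small fixed $\eta$, one can sample sets $S_2,\dots,S_l\subseteq\{1,\dots,m\}$ in polynomial time so that the following holds with probability $1-o(1)$. The sets are distinct and have size at least $(1-\eta)\delta m$. Moreover, uniformly over all $\sigma_i\ge0$ and all independent normalized sign sums $G_i$,*

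$$\Pr\Big[\sum_{i\in S_k}\sigma_i(\theta+G_i)\le0\ \text{ for some }k\Big]\ge(1-o(1))\,e^{-(1-\eta)A}.$$

**Proof.** Let $s\in E^m$ have independent coordinates of mean $\delta$. Call a set $\{s:\sum_is_iX_i\le0\}$, where $X\in\mathbb R^m$, *large* if it has probability at least $l^{\eta-1}/2$. We first choose the $S_k$ so that every large set contains the indicator vector of one of them.

If $\delta=1$, let $S_2=\{1,\dots,m\}$. Obtain the other sets by deleting distinct nonempty subsets of the first $\lceil\log_2l\rceil$ indices.

If $\delta<1$, take independent copies of $s$. Homogeneous halfspaces have VC dimension at most $m$, so by Sauer's lemma they cut out at most $(2^m+1)^m$ subsets of $E^m$. Some large set is missed with probability at most $2^{2m^2}\exp(-l^\eta/4)$, which tends to zero because $m=O(L^2)$. Distinctness or the size bound fails with probability at most $l^2e^{-\Omega(m)}=o(1)$.

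It remains to show that $X_i=\sigma_i(\theta+G_i)$ defines a large set with the stated probability. We use a change of measure. Renumber so that $\sigma_1\ge\dots\ge\sigma_m$, and put

$$I=\lceil H^{3/4}\rceil,\qquad g_i=G_i\,\mathbf 1\{|G_i|\le H^{1/4}\},$$

$$\alpha=(1-\eta)\sqrt{2A/m},\qquad\beta=(1-\eta)\sqrt{2\delta(1-\delta)L/m}.$$

Then $\mathbb Eg_i=0$ and $1-3H^{-1/2}\le\mathbb Eg_i^2\le1$. Both $\alpha g_i$ and $\beta g_i$ are $O(H^{-1/4})$.

Under the original law, $G$ and $s$ are independent. Define a new law $\Pr^*$ under which the pairs $(G_i,s_i)$ are independent and distributed as follows.

- For $i>I$, the variable $G_i$ has density $1-\alpha g_i$ relative to its original law. Given $G_i$, we have $s_i=1$ with probability $\delta-\beta g_i$.
- For $i\le I$, we have $s_i=1$ exactly when $G_i\le-1/2$. If $\delta<1$, then $G_i$ keeps its law. If $\delta=1$, it is conditioned on $G_i\le-1/2$.

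We claim that $\Pr^*[\sum_is_iX_i\le0]=1-o(1)$. With probability $1-o(1)$, at least $I/20$ indices $i\le I$ have $s_i=1$. Since $\theta\le1/4$, this gives

$$\sum_{i\le I}s_iX_i\le-I\sigma_I/80.$$

For $i>I$, symmetry gives

$$\mathbb E^*[s_i(\theta+G_i)]=\delta\theta-(\alpha\delta+\beta-\alpha\beta\theta)\,\mathbb Eg_i^2\le-cH^{-1/2}$$

for some $c=c(\eta)>0$, because $\delta\theta=\frac{1-2\eta}{1-\eta}(\alpha\delta+\beta)$. The second moment of $s_i(\theta+G_i)$ is at most 3.

Put $U=\sum_{i>I}\sigma_i$. The sum $\sum_{i>I}s_iX_i$ has mean at most $-cH^{-1/2}U$ and variance at most $3\sigma_IU$. It vanishes if $U=0$. Otherwise, by Chebyshev's inequality, it exceeds $I\sigma_I/80$ with probability at most

$$\frac{3\sigma_IU}{(cH^{-1/2}U+I\sigma_I/80)^2}=O\big(\sqrt H/I\big)=o(1).$$

This proves the claim.

Let $\Lambda_1$ be the log-likelihood ratio of $G$ under the new and original laws. Let $\Lambda_2$ be that of $s$ given $G$. By Taylor expansion, the indices $i>I$ contribute the following under $\Pr^*$.

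- To $\Lambda_1$: mean at most $(1+o(1))m\alpha^2/2=(1+o(1))(1-\eta)^2A$, and variance $O(A)$.
- To $\Lambda_2$, if $\delta<1$: mean at most $(1+o(1))m\beta^2/(2\delta(1-\delta))=(1+o(1))(1-\eta)^2L$, and variance $O(L)$.

If $\delta<1$, the first $I$ indices contribute zero to $\Lambda_1$ and $O(I)=o(L)$ to $\Lambda_2$. If $\delta=1$, they contribute $O(I)=o(A)$ to $\Lambda_1$, and $\Lambda_2=0$. If $A=0$, then $\Lambda_1=0$. In all cases, Chebyshev's inequality shows that with $\Pr^*$-probability $1-o(1)$,

$$\Lambda_1\le(1-\eta)A,\qquad\Lambda_2\le(1-\eta)L,\qquad\sum_is_iX_i\le0.\tag{9}$$

Let $\mathcal G$ be the set of values of $G$ given which (9) has $\Pr^*$-probability at least $1/2$. Then $\Pr^*[\mathcal G]=1-o(1)$. The bound on $\Lambda_1$ gives $\Pr[\mathcal G]\ge(1-o(1))e^{-(1-\eta)A}$. The bound on $\Lambda_2$ shows that every $G\in\mathcal G$ defines a large set. ∎

We can now prove the main result, which matches parts a and b of Theorem 1.

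**Theorem 2.** *Fix $\varepsilon\in(0,1)$. Under the conventions of Section 2, the following holds for CS$(K,D)$.*

*a. If $l\to\infty$ and $D\le(1-\varepsilon)\tau(0)$, it is hard to find a selection with $R(z)\ge\varepsilon n$.*

*b. If $A\to\infty$, $A\le\ln(n/K)$ and $D\le(1-\varepsilon)\tau(A)$, it is hard to find a selection with at most $e^{-A}n$ errors.*

*In particular, for $D\le(1-\varepsilon)\tau(\ln(n/K))$ it is hard even to make at most $K$ errors.*

**Proof.** Take $A=0$ for part a. Use the construction of Section 4 with $m=\lceil H^2\rceil$ blocks and no additional cells. Class $k$ sees the blocks in the set $S_k$ of Lemma 4. Generate the signs independently in each block, using its cell $u_0$ as the signal cell. Let $d$ be the largest even integer not exceeding $(1-4\eta)\theta\sqrt{v/m}$. Since $d/\sqrt B=\Theta(\sqrt{Q/H})$, this $d$ is in the required range.

In the YES case every block contributes exactly $d$ to the intended selection. By (8), each instance of class 1 has

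$$\Delta_{xk}=d\,|S_k|\ge(1-O(\eta))\,\tau(A).$$

This is at least $D$ when $\eta$ is small, so the promise holds.

In the NO case, fix $z$. With probability $1-O(mB^{-0.01})=1-o(1)$, the conclusion of Lemma 3 holds in every block. Condition on such arrangements. By (5), block $i$ contributes $f_i+\sigma_iG_i$, where $\sigma_i^2$ is the sum of the squared coefficients and the $G_i$ are independent normalized sign sums. If $\sigma_i=0$, take any independent random sign as $G_i$.

If $z$ is not regular in block $i$, then $f_i\le B^{-0.01}\sigma_i\le\theta\sigma_i$. If it is regular, with signal density $u$, then Lemma 3b and (6) give

$$f_i\le(1+o(1))ud,\qquad\sigma_i^2\ge(1-6\eta)u^2v/m.$$

For $\eta<1/8$ these again imply $f_i\le\theta\sigma_i$. Therefore

$$\Delta_{xk}(z)\le\sum_{i\in S_k}\sigma_i(\theta+G_i)\qquad\text{for all }k.$$

By Lemma 4, we may take $\pi=(1-o(1))e^{-(1-\eta)A}$. In part a, $\pi=1-o(1)$, and (7) gives $R(z)=o(n)$ for all $z$. In part b, $\pi e^A\to\infty$ and $e^{-A}n\ge K$. Hence (7) applies, and every selection makes more than $e^{-A}n$ errors. ∎

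**Remark.** If $l\ge7\log_2M$, Theorem 2 holds with pairwise distinct columns. Set aside $\lceil3\log_2M\rceil$ classes and run the construction on the others. This changes $\tau$ by a factor $1-o(1)$. There is room for $F=\lceil K^{0.9}\rceil$ further columns, zero on the old classes and with error-free classifiers, which we add to the intended selection.

Give each new class a uniformly random row and one error-free instance. With probability $1-o(1)$ all columns are distinct. By Hoeffding's inequality, with probability $1-o(1)$ every YES margin involving a new class is at least $F/2-O(\sqrt{K\ln K})\ge D$. The NO case is unaffected.

For fixed $l$ we need the exact error probability, so a selection must not be allowed to reweight the blocks. We tie them to a common signal cell. Two classical inequalities will be used.

- **Erdős** [15]. If $N$ coefficients of a linear combination of independent random signs have absolute value at least $c>0$, then it lies in any given open interval of length $2c$ with probability $O(N^{-1/2})$.
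- **Ehrhard** [16]. For the standard Gaussian measure $\Gamma$ and convex sets $C,C'\subseteq\mathbb R^m$ with measures in $(0,1)$,
$$\Phi^{-1}\big(\Gamma(\tfrac12C+\tfrac12C')\big)\ge\tfrac12\Phi^{-1}(\Gamma(C))+\tfrac12\Phi^{-1}(\Gamma(C')).$$

**Theorem 3.** *Fix $l\ge2$ and $t>0$, put $P=\max\{P_l(t),1/2\}$, and fix $0<\varepsilon\le1-P$. For CS$(K,t\sqrt v)$ it is hard to find a selection with $R(z)\ge(P+\varepsilon)n$. Hence, if $P_l(t)\ge1/2$ and NP $\not\subseteq$ BPP, the supremum of the accuracies that can be guaranteed in randomized polynomial time is exactly $P_l(t)$.*

**Proof.** Approximate a minimizer in (2) by a rational distribution of full support. We obtain a constant $m$ and nonempty sets $T_1,\dots,T_m$ of rivals, including all singletons. By continuity, for small $\eta$ and independent standard Gaussians $G_i$ we can ensure

$$\Pr\Big[\sum_{i:\ k\in T_i}G_i<(1+9\eta)\,t\sqrt m\ \text{ for all }k\Big]\le P_l(t)+\frac\varepsilon2.\tag{10}$$

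Let block $i$ be seen by the rivals in $T_i$, and write $u_{i0}$ for its variable $u_0$. Add one cell $u_*$ seen by all rivals. This is the only signal cell, and $d$ is the least even integer that is at least $t\sqrt v$. For each $i$, add a cell $\bar u_i$ seen exactly by the rivals outside $T_i$, omitting it if there are none.

Generate $e$ from the equations of all blocks together with the formal equations

$$u_{i0}+\bar u_i-u_*=0.$$

Each rival sees exactly one of the first two terms. On the cells that it sees, $e$ is therefore generated as in Section 4 from a smaller system. That system consists of the equations of its blocks and, for every $i$, either $u_{i0}=u_*$ or $\bar u_i=u_*$.

In the YES case the intended selection satisfies the system of every rival. So $\Delta_{xk}=d$ on class 1, and the promise holds.

In the NO case, fix $z$. Apply Lemma 3 to the system of each rival, with $\min(\kappa/2,\eta)$ in place of $\kappa$. Condition on an arrangement for which all the conclusions hold. There are two cases.

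*The selection is not regular for some rival $k$.* Then $\Delta_{xk}(z)=f+Y$ with $Y$ symmetric. If $f=0$, this is positive with probability at most $1/2$. Otherwise Lemma 3a and the inequality of Erdős give

$$\Pr[|Y|<f]=O(J^{-1/2}+B^{-0.01})=o(1).$$

So the instance is classified correctly with probability at most $1/2+o(1)$.

*The selection is regular for all rivals.* Let $u$ be its signal density. Every block is seen by some rival. Hence $u_{i0}\ge(1-\eta)u$, and the residuals of block $i$ are at most $\kappa u_{i0}$ in absolute value. By (6), each block has at least

$$N=\lfloor(1-8\eta)u^2v/m\rfloor$$

mixed free pairs, and $N\to\infty$. Let $W_i$ be the contribution of exactly $N$ of them. Then

$$\Delta_{xk}(z)=f+\sum_{i:\ k\in T_i}W_i+Y_k.$$

The vector $Y=(Y_k)$ is linear in the remaining signs, so it is symmetric and independent of the $W_i$.

Correct classification is monotone in each $W_i$. By the Berry–Esseen theorem, replacing the $W_i$ one at a time by $\sqrt N\,G_i$ changes its probability by $O(m/\sqrt N)=o(1)$. For a vector $y=(y_k)$, put

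$$C(y)=\Big\{g\in\mathbb R^m:\ f+y_k+\sqrt N\sum_{i:\ k\in T_i}g_i>0\ \text{ for all }k\Big\}.$$

These sets are convex and have measure in $(0,1)$. They satisfy $\frac12C(y)+\frac12C(-y)\subseteq C(0)$. Let $a=\max\{0,\Phi^{-1}(\Gamma(C(0)))\}$. By Ehrhard's inequality, there is a real $s$ with

$$\Gamma(C(y))+\Gamma(C(-y))\le\Phi(a+s)+\Phi(a-s)\le2\Phi(a),$$

where the last step uses $a\ge0$. Averaging over the symmetric vector $Y$ bounds the probability of correct classification by $\max\{1/2,\Gamma(C(0))\}+o(1)$. Lemma 3b gives $f/\sqrt N\le(1+9\eta)t\sqrt m$, so (10) yields $\Gamma(C(0))\le P_l(t)+\varepsilon/2$.

In both cases we may take $\pi=1-P-\varepsilon/2-o(1)$, which is bounded away from zero. By (7), every selection has $R(z)<(P+\varepsilon)n$. This proves hardness, and Theorem 1c gives the matching algorithm. ∎
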